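# HOW MUCH OF A BATCH SCHEDULE CAN BE CERTIFIED: THE SHARP CAPACITY LAW FOR FAMILIES OF GLOBALLY VALID MONOMIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One global monomial can fail to certify an optimal batch schedule, and exponentially many can fail too. For $J(m)=\prod_{i=1}^N(1+\sqrt2/m_i)$ and budget $\lfloor 3N/2\rfloor$, certifying the optimum within any fixed factor takes $2^N/N^{O(1)}$ monomials. We determine the worst-case tradeoff behind this example. Let all batches have size at least $\ell$, put $a=\frac14\log(1+1/\ell)$, and let $\operatorname{ent}$ be binary entropy. With $\exp(N(\log2-\operatorname{ent}(p))+o(N))$ monomials, the largest log-ratio of integer optimum to best certificate, over all positive reciprocal interfaces and all budgets, is
$$N\log\frac{\cosh a}{\cosh((1-2p)a)}+o(N).$$
A single family of contractive SGD instances attains the whole curve. The worst-case gap vanishes exactly when $2^{N-1}$ or more monomials are allowed. The main step is a random construction of tangents, each of which is determined by one bit per update, however large the domain is.

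## 1 INTRODUCTION

The risk of a batch schedule is often a polynomial with nonnegative coefficients in the reciprocal batch sizes. A monomial lying below that polynomial on the positive orthant is a reusable lower certificate. Anonymous (2026) proved that the best single monomial certifies exactly the minimum of the risk over the log-hull of the integer schedules. This can be smaller than the integer optimum. That paper proposes taking the maximum of several monomials and bounds the remaining gap by a covering radius, but gives no matching lower bound.

We address the resulting question: *how large a gap can survive the best choice of $K$ global monomials?*

**The capacity law.** Our main result, Theorem 3.2, gives the answer with its exact leading constant at every exponential rate of $K$. It has three parts.

1. **Universal construction.** For every interface and budget, $e^{NR(p)+o(N)}$ monomials leave a log gap of at most $N\Gamma(p)+o(N)$. The functions $R$ and $\Gamma$ are given in (3.3).
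2. **Endpoints.** One monomial leaves at most $N\log\cosh a+2a\sqrt N$. The least number that always leaves no gap is $2^{N-1}$.
3. **Matching obstruction.** A stable SGD process on a quadratic loss attains $\Gamma(p)$ at every rate.

**Why this matters.** Interactions between updates, noncommuting dynamics and large budgets cannot make the gap larger, to leading order, than it is for one scalar SGD process. For that process, subexponentially many monomials remove only a vanishing fraction of the single-monomial log gap.

**Scope.** We keep the model of Anonymous (2026): a fixed reciprocal interface, unit costs and validity on the whole orthant. We measure the size of a certificate, not the time needed to find or check it.

**Relation to prior work.** The closest results are the capacity identity, support bound and SGD example of Anonymous (2026, Theorems 3.1, 4.1 and 5.1). We reuse that example. Monomial tangents are standard in geometric programming (Boyd et al., 2007).

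For *exact* convex integer minimization, certificate sizes are governed by Helly numbers (Doignon, 1973; Baes et al., 2016; Basu et al., 2017; 2021). Exponential lower bounds come from midpoint arguments (Hijazi et al., 2014; Kaibel & Weltge, 2015). Our zero-gap endpoint adapts these two ideas. They do not determine the gap left by a smaller certificate, which is the contribution here.

Random covering and the entropy converse come from rate–distortion theory (Shannon, 1959). The additional difficulty is that $\log J$ need not be separable and each batch size ranges over many values. Lemma B.1 overcomes this. It is inspired by the cube orientations of Stickney & Watson (1978) and Szabó & Welzl (2001). Lemma A.4 uses a channel-capacity inequality found in Kesal (2017), whose short proof we include.

## 2 RECIPROCAL INTERFACE AND INTEGER CELLS

Logarithms are natural and $|m|=\sum_i m_i$. Fix an integer $\ell\ge1$. An *instance* consists of integer limits $\ell_1,\dots,\ell_N\ge\ell$, an integer budget $B\ge\sum_i\ell_i$, and a nonzero interface
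$$J(m)=\sum_{S\subseteq[N]}c_S\prod_{i\in S}m_i^{-1},\qquad c_S\ge0. \tag{2.1}$$
Its domain and optimum are
$$D=\{m\in\mathbb Z^N: m_i\ge\ell_i,\ |m|\le B\},\qquad J^*_{\rm int}=\min_DJ.$$

The function $\phi(z)=\log J(e^z)$ is a log-sum-exp. It is therefore convex, with $-1\le\partial_i\phi\le0$. Each *tangent*
$$H_z(m)=\exp\{\phi(z)+\nabla\phi(z)^\top(\log m-z)\}$$
is a monomial satisfying $H_z\le J$ on $\mathbb R^N_{++}$.

The $k$th *cell* is $I_k=[\log k,\log(k+1)]$. Its width is $h_k=\log(1+1/k)$. Lowering one batch from $k+1$ to $k$ raises $\log J$ by at most $h_k$. Hence every integer $m$ with $m_i\ge\ell_i$ satisfies
$$\log J^*_{\rm int}\le\log J(m)+h_\ell\,(|m|-B)_+. \tag{2.2}$$

## 3 THE CAPACITY OF $K$ REUSABLE CERTIFICATES

Let $\mathcal H(J)$ be the set of monomials $c\prod_i m_i^{e_i}$, with $c>0$ and $e_i\in\mathbb R$, that lie below $J$ on $\mathbb R^N_{++}$. Define
$$L_K=\sup_{H_1,\dots,H_K\in\mathcal H(J)}\ \min_{m\in D}\ \max_{j\le K}H_j(m),\qquad W_\ell(N,K)=\sup_{\text{instances}}\log\frac{J^*_{\rm int}}{L_K}. \tag{3.1}$$
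Thus $L_1$ is the quantity $L_{\rm fam}$ of Anonymous (2026). The argument given there extends as follows.

**Proposition 3.1 (Partition identity).** *With the maximum taken over partitions of $D$ into at most $K$ nonempty parts $D_j$,*
$$\log L_K=\max_{\{D_j\}}\ \min_j\ \min_{z\in\operatorname{conv}(\log D_j)}\phi(z). \tag{3.2}$$

*Proof.* Given $K$ monomials, assign each schedule to one that is largest there. The function $\log H_j(e^z)$ is affine and lies below $\phi$. Its minimum on $\log D_j$ is therefore at most the minimum of $\phi$ on the hull. Conversely, given a partition, let $z^j$ minimize $\phi$ on $\operatorname{conv}(\log D_j)$. First-order optimality gives $H_{z^j}\ge e^{\phi(z^j)}$ on $D_j$. □

Put $a=h_\ell/4$ and $\operatorname{ent}(p)=-p\log p-(1-p)\log(1-p)$, and set
$$R(p)=\log2-\operatorname{ent}(p),\qquad \Gamma(p)=\log\cosh a-\log\cosh((1-2p)a). \tag{3.3}$$
On $[0,\frac12]$, $R$ strictly decreases from $\log 2$ to $0$. The function $\Gamma$ is increasing and strictly concave there, with $\Gamma(0)=0$.

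**Theorem 3.2 (Sharp capacity law).** *Fix $\ell\ge1$ and $p\in[0,\frac12]$. If $N^{-1}\log K_N\to R(p)$, then*
$$\boxed{\lim_{N\to\infty}\frac{W_\ell(N,K_N)}{N}=\Gamma(p).} \tag{3.4}$$
*Moreover, for every $N$, $W_\ell(N,K)=0$ if and only if $K\ge2^{N-1}$.*

*Proof.* For the upper bound with $p<\frac12$, apply Theorem 4.1 at $p'\in(p,\frac12)$ with $\varepsilon<R(p)-R(p')$. Then let $\varepsilon\downarrow0$ and $p'\downarrow p$. For $p=\frac12$, use Proposition 4.2(a) and monotonicity in $K$. The lower bound is trivial for $p=0$. For $p>0$, apply Theorem 5.1 at $p'<p$ and let $p'\uparrow p$. The last assertion is Proposition 4.2(b). □

Table 1: Values of (3.4) for $\ell=1$.

| $N^{-1}\log_2K$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| worst log gap per update | .0149 | .0101 | .0058 | .0024 | 0 |

## 4 SUPPORT BUDGETS THAT SUFFICE FOR EVERY INTERFACE

**Theorem 4.1 (Universal support bound).** *For $0<p<\frac12$ and $\varepsilon>0$ there is $N_0=N_0(\ell,p,\varepsilon)$ such that every instance with $N\ge N_0$ satisfies*
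$$K\ge e^{N(R(p)+\varepsilon)}\quad\Longrightarrow\quad\log\frac{J^*_{\rm int}}{L_K}\le N(\Gamma(p)+\varepsilon).$$

The construction replaces the budget by a separable convex penalty. On each cell of each coordinate, a random bit selects one of two slopes. We take the tangent at the minimizer of the penalized objective. The slopes are arranged so that only one bit per coordinate matters, although which bit matters depends on the whole array.

For a given schedule, we bias the bits in its favor. This costs relative entropy at most $R(p)$ per coordinate and leaves a loss of at most $\Gamma(p)$ per coordinate. A change of measure then shows that the unbiased construction serves that schedule with probability about $e^{-NR(p)}$ or more. Appendices A and B give the full proof.

**Proposition 4.2 (Endpoints).**

(a) $W_\ell(N,1)\le N\Gamma(\frac12)+2a\sqrt N$.

(b) $W_\ell(N,K)=0$ *if and only if* $K\ge2^{N-1}$.

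The proof is in Appendix C.

## 5 A STOCHASTIC REALIZATION OF THE WHOLE CURVE

We use the process of Anonymous (2026, Section 5). Take $\gamma>0$ and $0<t<1/(1+\sqrt\gamma)$. Run unit-step minibatch SGD from a nonzero point on scalar quadratics centered at zero, with curvature $1-t\pm t\sqrt\gamma$ chosen with equal probabilities. A batch of size $m$ multiplies the second moment by $t^2(1+\gamma/m)<1$. The final risk is therefore
$$J(m)=A\prod_{i=1}^N(1+\gamma/m_i),\qquad A>0. \tag{5.1}$$

**Theorem 5.1 (Stable SGD is extremal).** *In (5.1) take $\gamma=\sqrt{\ell(\ell+1)}$, $\ell_i=\ell$ and $B=N\ell+\lfloor N/2\rfloor$. For every $N$ and $p\in[0,\frac12]$,*
$$K\le\binom N{\lfloor N/2\rfloor}e^{-N\operatorname{ent}(p)}\quad\Longrightarrow\quad\log\frac{J^*_{\rm int}}{L_K}\ge N\Gamma(p).$$

*Proof.* The function $\log(1+\gamma/m)$ is convex and decreasing in $m$. Hence all $\binom N{\lfloor N/2\rfloor}$ full-budget schedules in $\{\ell,\ell+1\}^N$ are optimal. In any partition of $D$ into at most $K$ parts, some part contains a set $E$ of at least $e^{N\operatorname{ent}(p)}$ of them.

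Let $y_i$ be the fraction of $E$ with $m_i=\ell+1$, and let $z$ be the average of $\log m$ over $E$. Subadditivity of entropy gives
$$\sum_i\operatorname{ent}(y_i)\ge\log|E|\ge N\operatorname{ent}(p).$$
At $v=\log\ell+yh_\ell$, the function $\log(1+\gamma e^{-v})$ equals $\log\cosh(a(2y-1))$ plus an affine function of $y$. Averaging $\log J$ over $E$ thus gives
$$\log J^*_{\rm int}-\phi(z)=\sum_i\Gamma(y_i).$$

Both $\Gamma$ and $\operatorname{ent}$ are symmetric about $\frac12$, so $\Gamma=G\circ\operatorname{ent}$ for a continuous function $G$. With $u=1-2y\in(0,1)$,
$$G'(\operatorname{ent}(y))=\frac{a\tanh(au)}{\operatorname{artanh}u}.$$
This is positive. It decreases in $u$, because $\tanh(au)/u$ decreases and $\operatorname{artanh}(u)/u$ increases. So $G$ is increasing and convex, and Jensen's inequality gives $\sum_i\Gamma(y_i)\ge N\Gamma(p)$. Now apply (3.2). □

**Fixed tolerance.** Take $p=C/N$. Then $N\Gamma(p)\to2aC\tanh a$, while $N\operatorname{ent}(p)=O(\log N)$. Since $C$ is arbitrary, certifying this process within any fixed factor requires $2^N/N^{O(1)}$ monomials. By Proposition 4.2(b), this is within a polynomial factor of the number that certifies it exactly.

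**Limitations.** The law is a worst-case statement, and a particular interface can be much easier. We give no explicit convergence rate at intermediate $p$. The tangents of Theorem 4.1 generally have noninteger anchors. Weighted budgets and certificates with auxiliary variables are not covered.

## A CORE ESTIMATES ON ONE CELL

### A.1 Jensen gaps

Let $k\ge\ell$ and $\gamma>0$, and write $z=\log k+yh_k$. Up to an affine function of $y$, the function $\log(1+\gamma e^{-z})$ equals
$$g(y)=\log\cosh(\xi+c(2y-1)),$$
where $c=h_k/4\le a$ and $\xi\in\mathbb R$. Its *Jensen gap* on $I_k$ is the concave function
$$\psi(y)=(1-y)g(0)+yg(1)-g(y),\qquad 0\le y\le 1.$$

**Lemma A.1.** *If $y_0,y_1>0$ and $\bar y=(y_0+y_1)/2\le\frac12$, then*
$$\frac{\psi(y_0)}{y_0}+\frac{\psi(1-y_1)}{y_1}\le\frac{2\Gamma(\bar y)}{\bar y}.$$
*In particular, $\psi\le\Gamma(\frac12)$ on $[0,1]$.*

*Proof.* The left side equals $\int_0^1[g'(1-\tau y_1)-g'(\tau y_0)]\,d\tau$, which is
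$$2c\int_0^1[\tanh(c+\xi-2c\tau y_1)+\tanh(c-\xi-2c\tau y_0)]\,d\tau.$$
For $U+V\ge0$,
$$\tanh U+\tanh V=\frac{2\sinh(U+V)}{\cosh(U+V)+\cosh(U-V)}\le2\tanh\frac{U+V}2.$$
Here $(U+V)/2=c(1-2\tau\bar y)\ge0$. Since $c\le a$, the left side is at most
$$4a\int_0^1\tanh(a(1-2\tau\bar y))\,d\tau=2\Gamma(\bar y)/\bar y.$$
Taking $y_0=y$ and $y_1=1-y$ gives $\psi(y)\le4y(1-y)\Gamma(\frac12)$. □

### A.2 Rounding at a price

Let $0<\kappa<h_k$. As $\gamma$ runs over $(0,\infty)$, the ratio $(1+\gamma/k)/(1+\gamma/(k+1))$ increases from $1$ to $e^{h_k}$. So there is a unique $\gamma>0$ with
$$e^{\kappa k}\Big(1+\frac\gamma k\Big)=e^{\kappa(k+1)}\Big(1+\frac\gamma{k+1}\Big)=:C. \tag{A.1}$$
On $I_k$ define
$$\Lambda_\kappa(z)=\log C-\log(1+\gamma e^{-z}).$$
This function increases from $\kappa k$ to $\kappa(k+1)$. Its derivative is $\gamma/(\gamma+e^z)$, which by (A.1) decreases from $(k+1)(1-e^{-\kappa})$ to $k(e^\kappa-1)$. Hence
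$$\kappa k<\Lambda_\kappa'<\kappa(k+1)\quad\text{on }I_k. \tag{A.2}$$

For $z\in I_k$, let $Y\in\{k,k+1\}$ have the unique law with $\mathbb Ee^{\kappa Y}=e^{\Lambda_\kappa(z)}$, and put $\mu_\kappa(z)=\mathbb EY$. By (A.1),
$$\mathbb E[e^{\kappa Y}(1+\gamma/Y)]=C=e^{\Lambda_\kappa(z)}(1+\gamma e^{-z}).$$
Therefore
$$\mathbb Ee^{\kappa Y}=e^{\Lambda_\kappa(z)},\qquad\mathbb E[e^{\kappa Y}/Y]=e^{\Lambda_\kappa(z)-z}. \tag{A.3}$$
At any node $z=\log k$ and for any $\kappa>0$, set $Y=k$, $\mu_\kappa(z)=k$ and $\Lambda_\kappa(z)=\kappa k$. This agrees with the definitions on cells, and (A.3) still holds.

Now let $\kappa=(\kappa_1,\dots,\kappa_N)$ be a vector of positive *prices*. Let $u_i$ be the least integer $u\ge\ell_i$ with $h_u\le\kappa_i$. Then $\Lambda_{\kappa_i}$ and $\mu_{\kappa_i}$ are defined and Lipschitz on $[\log\ell_i,\log u_i]$.

**Lemma A.2 (Rounding).** *Let $z\in\prod_i[\log\ell_i,\log u_i]$ and $b=\sum_i\mu_{\kappa_i}(z_i)$. There is an integer vector $m$ with $m_i\ge\ell_i$, $\big||m|-b\big|\le\sqrt N$, and*
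$$\log J(m)+\kappa^\top m\le\phi(z)+\sum_i\Lambda_{\kappa_i}(z_i)+\log\tfrac43.$$

*Proof.* Round the coordinates independently. Applying (A.3) to each term of (2.1) gives
$$\mathbb E[e^{\kappa^\top Y}J(Y)]=J(e^z)\prod_ie^{\Lambda_{\kappa_i}(z_i)}.$$
Since $\operatorname{Var}|Y|\le N/4$, the event $\big||Y|-b\big|\le\sqrt N$ has probability at least $3/4$. Take the outcome in this event that minimizes $e^{\kappa^\top Y}J(Y)$. □

### A.3 Two slopes and their probabilities

Fix $0<p<\frac12$. Put $\beta=\Gamma'(p)>0$ and $\alpha=\Gamma(p)-p\beta>0$. Concavity gives $\Gamma(y)\le\alpha+\beta y$.

**Lemma A.3 (Two majorants).** *Let $k\ge\ell$ and $0<\kappa<h_k$. There are affine functions $T_0,T_1\ge\Lambda_\kappa$ on $I_k$, with slopes in $(\kappa k,\kappa(k+1))$, such that*
$$T_s(\log(k+j))=\kappa(k+j)+\alpha+\beta_s\mathbf 1[s\ne j],\qquad s,j\in\{0,1\}.$$
*Here $\beta_0,\beta_1$ are both zero or both positive, and $\beta_0+\beta_1\le2\beta$.*

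*Proof.* The function $\psi(y)=\Lambda_\kappa(\log k+yh_k)-\kappa(k+y)$ is a Jensen gap as in A.1. If $\max\psi\le\alpha$, let both lines be the chord of $\Lambda_\kappa$ raised by $\alpha$.

Otherwise set
$$\beta_0=\max_{0<y\le1}\frac{\psi(y)-\alpha}{y},\qquad\beta_1=\max_{0<y\le1}\frac{\psi(1-y)-\alpha}{y}.$$
Both maxima are positive and are attained at interior points $y_0,y_1$. The lines with the prescribed endpoint values lie above $\Lambda_\kappa$ and are tangent to it, with $\psi'(y_0)=\beta_0>0$ and $\psi'(1-y_1)=-\beta_1<0$. Concavity forces $y_0<1-y_1$. Lemma A.1 therefore gives
$$\beta_0+\beta_1\le2\beta+\alpha\Big(\frac2{\bar y}-\frac1{y_0}-\frac1{y_1}\Big)\le2\beta.$$
In both cases the slopes are values of $\Lambda'_\kappa$, so (A.2) applies. □

**Lemma A.4 (Biasing one bit).** *For such $\beta_0,\beta_1$ there are laws $\rho,q^0,q^1$ of full support on $\{0,1\}$ such that, for $j=0,1$,*
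$$\mathrm{KL}(q^j\|\rho)\le R(p),\qquad\sum_sq^j(s)\,\beta_s\mathbf 1[s\ne j]\le p\beta.$$

*Proof.* Increase $\beta_0,\beta_1$ so that they are positive with sum $2\beta$. The numbers $p_0=p\beta/\beta_1$ and $p_1=p\beta/\beta_0$ then have harmonic mean $p$. If $p_0+p_1\ge1$, let all three laws put mass $p_0/(p_0+p_1)$ on $1$.

Otherwise set $q^0(1)=p_0$ and $q^1(0)=p_1$, which gives the second inequality. Let $Z=\sum_s\sqrt{q^0(s)q^1(s)}$. The arithmetic and geometric means of $p_0,p_1$ are at least $p$, so
$$\sqrt{1-Z^2}=\sqrt{(1-p_0)(1-p_1)}-\sqrt{p_0p_1}\le1-2p.$$
Thus $Z\ge2\sqrt{p(1-p)}$.

Define $\Phi$ on $[0,1]$ by $\Phi(2\sqrt{v(1-v)})=\operatorname{ent}(v)$. It is increasing and convex, because $\Phi'(\operatorname{sech}t)=t/\sinh t$ for $t>0$.

By continuity, choose $\rho=\lambda q^0+(1-\lambda)q^1$ with $\mathrm{KL}(q^0\|\rho)=\mathrm{KL}(q^1\|\rho)$. Put $\zeta=2\sqrt{\lambda(1-\lambda)}$. The common divergence equals the mutual information, so Jensen's inequality gives
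$$\mathrm{KL}(q^j\|\rho)=\operatorname{ent}(\lambda)-\sum_s\rho(s)\operatorname{ent}\Big(\frac{\lambda q^0(s)}{\rho(s)}\Big)\le\Phi(\zeta)-\Phi(\zeta Z).$$
The right side is nondecreasing in $\zeta$, since $\Phi'(\zeta)\ge Z\Phi'(\zeta Z)$. It is therefore at most $\Phi(1)-\Phi(Z)\le R(p)$. □

## B PROOF OF THE UNIVERSAL SUPPORT BOUND

Fix $\eta\in(0,\frac12)$ with $4\eta\le\varepsilon$. Put $\delta=\eta^2$ and $F=B-\sum_i\ell_i$. Implied constants in this appendix depend only on $\ell,p,\eta$.

### B.1 Large budgets

Suppose $F\ge N/\eta$. By (3.2), $L_1=J(v)$ for a weighted geometric mean $v$ of schedules. Thus $v_i\ge\ell_i$, and $|v|\le B$ by the AM–GM inequality. Set
$$m_i=\lceil\ell_i+(1-\eta)(v_i-\ell_i)\rceil.$$
Then $|m|\le B-\eta F+N\le B$ and $m\ge(1-\eta)v$. Hence $\log(J^*_{\rm int}/L_1)\le-N\log(1-\eta)\le2\eta N$, and the theorem holds.

From now on assume $F<N/\eta$. Then
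$$\delta F\le\eta N,\qquad\log|D|=\log\tbinom{N+F}{N}=O(N). \tag{B.1}$$

### B.2 Tangents indexed by bits

Prices will lie in $\{\delta,2\delta,\dots,n\delta\}$, where $n=\lceil1/\delta\rceil$. The condition $\kappa<h_k$ forces $k<n$. So only finitely many pairs $(\kappa,k)$ occur, and $u_i-\ell_i\le n$. For each pair, fix the objects of Lemmas A.3 and A.4. Their log-probabilities and the Lipschitz constants of $\mu_\kappa$ are $O(1)$.

Fix a price vector $\kappa$. Call coordinate $i$ *free* if $u_i>\ell_i$. An *array* $\sigma$ has one bit $\sigma_{ik}$ for every $i$ and every $\ell_i\le k<u_i$.

Let $\Pi_i^\sigma$ be the continuous function on $[\log\ell_i,\log u_i]$ that vanishes at $\log\ell_i$ and is parallel, on each $I_k$, to the line $T_{\sigma_{ik}}$ of the pair $(\kappa_i,k)$. Set it to $+\infty$ elsewhere. It is convex, by the slope ranges in Lemma A.3. Define
$$f(z)=\phi(z)+\frac\delta2\sum_i(z_i-\log\ell_i)^2,\qquad z(\sigma)=\arg\min_z\Big\{f(z)+\sum_i\Pi_i^\sigma(z_i)\Big\}.$$
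The minimizer is unique by strong convexity. With $w=-\nabla f(z)$, it is characterized by the condition
$$z_i\text{ maximizes }v\mapsto w_iv-\Pi_i^\sigma(v)\quad\text{for every }i. \tag{B.2}$$
At the minimizer, $w_i\le1$, and both $w_i$ and $z_i-\log\ell_i$ are $O(1)$.

For a free $i$, the *active cell* $k_i$ is the integer in $[\ell_i,u_i-1]$ nearest to $\lfloor w_i/\kappa_i\rfloor$. The *active bit* is $s_i=\sigma_{ik_i}$. By definition,
$$k_i>\ell_i\ \Rightarrow\ w_i\ge\kappa_ik_i,\qquad k_i+1<u_i\ \Rightarrow\ w_i<\kappa_i(k_i+1). \tag{B.3}$$

**Lemma B.1 (One bit per coordinate).** *The arrays are partitioned into subcubes $Q$. On each $Q$, the point $z(\sigma)$ and the active cells are constant, and $Q$ is obtained by fixing exactly the active bits.*

*Suppose the bits are independent. Let $g_{ik}:\{0,1\}\to[-C,C]$ satisfy $\mathbb Eg_{ik}(\sigma_{ik})\le0$. Then*
$$\Pr\Big[\sum_{i\text{ free}}g_{ik_i}(s_i)>N^{2/3}\Big]\le e^{-N^{1/3}/(2C^2)}. \tag{B.4}$$

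*Proof.* Fix $\sigma$, with its $z$, $w$ and $k_i$, and let $\sigma'$ be any array. By (B.3) and the slope ranges, $w_iv-\Pi_i^{\sigma'}(v)$ strictly increases on the cells to the left of $I_{k_i}$ and strictly decreases on those to the right. For free $i$, condition (B.2) for $z$ and $\sigma'$ is therefore equivalent to
$$z_i\in I_{k_i}\ \text{ and }\ z_i\text{ maximizes }w_iv-T_{\sigma'_{ik_i}}(v)\text{ on }I_{k_i}. \tag{B.5}$$
For the other coordinates it is automatic. Thus any $\sigma'$ that agrees with $\sigma$ at the active positions has $z(\sigma')=z$. It then has the same $w$ and the same active cells. This proves the partition claim.

It follows that, for *any* laws $r_{ik}$ on the bits,
$$\sum_Q\prod_{i\text{ free}}r_{ik_i}(s_i)=1.$$
Apply this to the given laws tilted by $e^{\theta g_{ik}}/M_{ik}$, where $M_{ik}=\mathbb Ee^{\theta g_{ik}}$ and $\theta>0$. We obtain
$$\mathbb E\prod_{i\text{ free}}\frac{e^{\theta g_{ik_i}(s_i)}}{M_{ik_i}}=1.$$
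Hoeffding's lemma gives $M_{ik}\le e^{\theta^2C^2/2}$. Markov's inequality with $\theta=N^{-1/3}/C^2$ now proves (B.4). □

### B.3 The loss at a schedule

For $x\in D$ and $z=z(\sigma)$, put
$$\Delta_i=\Lambda_{\kappa_i}(z_i)+w_i(\log x_i-z_i)-\kappa_ix_i.$$

**Lemma B.2.** *If $i$ is not free, then $\Delta_i\le0$. If $i$ is free and $j=\mathbf 1[x_i>k_i]$, then $\Delta_i\le\alpha+\beta_{s_i}\mathbf 1[s_i\ne j]$, with $\beta_{s_i}$ taken from the pair $(\kappa_i,k_i)$. Moreover,*
$$\log H_z(x)\ge\phi(z)+\sum_i\Lambda_{\kappa_i}(z_i)-\kappa^\top x-\sum_i\Delta_i-\delta F. \tag{B.6}$$

*Proof.* Let $\chi(y)=w_i\log y-\kappa_iy$. For integers $k\ge u_i$ we have $\chi(k+1)-\chi(k)=w_ih_k-\kappa_i\le0$. If $i$ is not free, then $\Delta_i=\chi(x_i)-\chi(\ell_i)\le0$.

For free $i$, put $\bar x=k_i+j$. We claim that $\chi(x_i)\le\chi(\bar x)$. There are three cases with $x_i\neq\bar x$:

- If $x_i<k_i$, then (B.3) makes $\chi$ nondecreasing on $(0,k_i]$.
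- If $x_i>k_i+1$ and $k_i+1<u_i$, then (B.3) makes $\chi$ decreasing on $[k_i+1,\infty)$.
- If $x_i>k_i+1=u_i$, use the increments computed above.

The claim, (B.5) and $\Lambda_{\kappa_i}\le T_{s_i}$ give
$$\Delta_i\le\Lambda_{\kappa_i}(z_i)+T_{s_i}(\log\bar x)-T_{s_i}(z_i)-\kappa_i\bar x\le\alpha+\beta_{s_i}\mathbf 1[s_i\ne j].$$

Finally, $\partial_i\phi(z)=-w_i-\delta(z_i-\log\ell_i)$. Using $\log^2(1+v)\le v$ for $v\ge0$,
$$(z_i-\log\ell_i)(\log x_i-z_i)\le\tfrac14\log^2(x_i/\ell_i)\le x_i-\ell_i.$$
Hence $\log H_z(x)\ge\phi(z)-w^\top(\log x-z)-\delta F$, which is (B.6). □

### B.4 Matching the budget

Start from $\kappa^0=(\delta,\dots,\delta)$. Raise one price at a time by $\delta$, cycling through the coordinates, until all prices equal $n\delta$. This gives $M=O(N)$ *stages* $\kappa^t$. Within a stage, any two prices differ by at most $\delta$.

Fix $x\in D$. For every coordinate $i$, grid price $\kappa$ and cell $k\ge\ell_i$ with $\kappa<h_k$, draw an independent bit. Its law is the $q^j$ of the pair $(\kappa,k)$, with $j=\mathbf 1[x_i>k]$.

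Each stage reads its array from these bits. This determines a point $z^t$, a subcube $Q^t$ and a mean budget $b^t=\sum_i\mu_{\kappa_i^t}(z_i^t)$. Write $q_t$ for the law of the array at stage $t$. Write $\rho_t$ for the product law that uses $\rho$ in place of $q^j$ on every cell. The law $\rho_t$ does not depend on $x$.

Apply (B.4) to $\beta_s\mathbf 1[s\ne j]-p\beta$ and to $\log(q^j(s)/\rho(s))-R(p)$. Both have nonpositive mean, by Lemma A.4. Recall that $\alpha+p\beta=\Gamma(p)$. For large $N$, Lemma B.2 and a union bound show that, with probability at least $\frac12$, all stages satisfy
$$\sum_i\Delta_i\le N\Gamma(p)+N^{2/3},\qquad\log\frac{q_t(Q^t)}{\rho_t(Q^t)}\le NR(p)+N^{2/3}. \tag{B.7}$$

Next we compare consecutive stages. Let their solutions be $(z,w)$ and $(z',w')$, and let $i$ be the coordinate whose price changes. For $r\ne i$ the penalty is unchanged, so (B.2) gives $(w_r-w'_r)(z_r-z'_r)\ge0$. Strong convexity of $f$ yields
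$$\delta\|z-z'\|_2^2\le-(w-w')^\top(z-z')\le|w_i-w_i'|\,|z_i-z_i'|=O(1).$$
Hence $\|z-z'\|_1=O(\sqrt N)$. Coordinate $i$ changes the mean budget by $O(1)$, and the other terms are Lipschitz. Therefore $|b^{t+1}-b^t|=O(\sqrt N)$.

At the last stage no coordinate is free, so the mean budget is $\sum_i\ell_i\le B$. Let $t$ be the first stage with $b^t\le B$, and let $\underline\kappa\le2$ be its smallest price. If $t=0$, then $\underline\kappa(B-b^t)\le\delta F$. If $t>0$, then $B-b^t=O(\sqrt N)$.

Let $m$ be given by Lemma A.2 at $z^t$. In either case,
$$(\kappa^t)^\top(x-m)\le\underline\kappa(B-|m|)+\delta\sum_i(x_i-\ell_i)\le2\delta F+O(\sqrt N).$$
Also $|m|\le B+\sqrt N$. Combining (2.2), Lemma A.2 and (B.6) gives
$$\log\frac{J^*_{\rm int}}{H_{z^t}(x)}\le\sum_i\Delta_i+3\delta F+O(\sqrt N).$$
By (B.1), on the event (B.7) and for large $N$, this stage satisfies
$$\log\frac{J^*_{\rm int}}{H_{z^t}(x)}\le N(\Gamma(p)+4\eta). \tag{B.8}$$

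### B.5 Covering every schedule

By pigeonhole, there is a deterministic stage $t$ at which (B.8) and the second inequality of (B.7) hold together with $q_t$-probability at least $1/(2M)$. Both conditions depend only on the subcube $Q^t$. Summing over these subcubes shows that (B.8) holds with $\rho_t$-probability at least $e^{-NR(p)-N^{2/3}}/(2M)$.

Now choose a stage $t$ uniformly, draw $\sigma\sim\rho_t$, and output $H_{z(\sigma)}$. This distribution on $\mathcal H(J)$ does not depend on $x$. For each $x\in D$, its output satisfies (B.8) with probability at least
$$\pi=\frac{e^{-NR(p)-N^{2/3}}}{2M^2}.$$
Take $K_0=\lceil(1+\log|D|)/\pi\rceil$ independent samples. The probability that some schedule is served by none of them is at most $|D|e^{-\pi K_0}<1$. By (B.1), $K_0\le e^{N(R(p)+\varepsilon)}$ for large $N$. Every threshold on $N$ depended only on $\ell,p,\varepsilon$. This proves Theorem 4.1. □

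## C ENDPOINT PROOFS

**One monomial.** By (3.2), $\log L_1=\phi(z)$, where $z=\mathbb E\log X$ for some random $X\in D$. Independently round each $z_i$ to an endpoint $\log Y_i$ of a cell containing it, with $Y_i\ge\ell_i$ and $\mathbb E\log Y_i=z_i$.

The piecewise linear interpolation of the points $(\log k,k)$ is convex, so $\mathbb EY_i\le\mathbb EX_i$. Thus $\mathbb E|Y|\le B$. Since $\operatorname{Var}|Y|\le N/4$, we get $\mathbb E(|Y|-B)_+\le\sqrt N/2$.

In one coordinate, $\phi$ is either affine or a constant plus $\log(1+\gamma e^{-z_i})$. By Lemma A.1, rounding that coordinate raises the expectation of $\phi$ by at most $\Gamma(\frac12)$. Averaging (2.2) gives
$$\log J^*_{\rm int}\le\log L_1+N\Gamma(\tfrac12)+h_\ell\sqrt N/2.$$
This is Proposition 4.2(a).

**Sufficiency of $2^{N-1}$.** We use the following theorem of Doignon (1973). If finitely many convex subsets of $\mathbb R^d$ have no common integer point, then some $2^d$ or fewer of them have none.

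The case $N=1$ is immediate from the tangent at $\log B$. For $N\ge2$, identify the hyperplane $|v|=B$ with $\mathbb R^{N-1}$ by dropping a coordinate. Tangents have nonpositive exponents, so they are convex and nonincreasing functions of $v$. For each full-budget schedule $x$, the set
$$C_x=\{v: v_i\ge\ell_i,\ |v|=B,\ H_{\log x}(v)<J^*_{\rm int}\}$$
is therefore convex, and it omits $x$. These sets have no common integer point. Doignon's theorem gives at most $2^{N-1}$ tangents whose maximum is at least $J^*_{\rm int}$ on every full-budget schedule. Monotonicity extends this to all of $D$.

**Necessity.** Let $N\ge2$ and $\lambda=1/(\ell(\ell+1))$, and let $U$ be a large integer. Take $\ell_i=\ell$ and
$$J(m)=\sum_{i<N}\frac1{m_i}+\frac{\lambda U^2}{m_N},\qquad B=(N-1)\ell+U.$$
On $D$,
$$U^2/m_N\ge2U-m_N\ge U+\sum_{i<N}(m_i-\ell).$$
Also $1/k+\lambda(k-\ell)\ge1/\ell$ for integers $k\ge\ell$. Hence $J^*_{\rm int}\ge V:=\lambda U+(N-1)/\ell$.

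There are $2^{N-1}$ full-budget schedules with $m_i\in\{\ell,\ell+1\}$ for all $i<N$. Each has value $V+O_{N,\ell}(1/U)$. Any two of them, $x\ne x'$, differ in some coordinate $i<N$. Applying the AM–GM inequality to each term of $J$ gives, for large $U$,
$$J(\sqrt{xx'})\le V+O_{N,\ell}(1/U)-\tfrac12\big(\ell^{-1/2}-(\ell+1)^{-1/2}\big)^2<V.$$
A partition into fewer than $2^{N-1}$ parts places two of these schedules together. By (3.2), $L_K<J^*_{\rm int}$ for every $K<2^{N-1}$. This completes the proof of Proposition 4.2(b). □
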